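# FACILITY LOCATION AND THE p-MEDIAN PROBLEM BEYOND FORK-FREE GRAPHS: EXCLUDED SUBDIVISIONS AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facility location is solvable in polynomial time when the graph of customers and locations has no fork. We ask which graphs can replace the fork in this statement. Assuming FPT ≠ W[1], we answer this for every class of graphs closed under topological minors that preserve customers and locations, with no bound on the degrees. The uncapacitated problem and its prize-collecting version are polynomial on such a class if and only if it omits two planar graphs of maximum degree at most three: one with no customer of degree three, and one whose locations of degree three all lie on the outer face. On these classes we also solve the p-median problem, even with capacities, in randomized pseudopolynomial time. Removing the randomization would put the exact matching problem in P.

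**Key words.** uncapacitated facility location, p-median, matching, topological minor

**AMS subject classifications.** 90C27, 05C83, 68Q25

## 1. Introduction.

Let $G=(U\cup V,A)$ be a bipartite graph whose arcs go from the *customers* $U$ to the *locations* $V$. Given integer weights $c$ on the arcs and $f$ on the locations, the *prize-collecting uncapacitated facility location problem* (UFLP′) is

$$\max \sum_{(u,v)\in A}c(u,v)x(u,v)+\sum_{v\in V}f(v)y(v)\tag{1}$$

$$\sum_{v:(u,v)\in A}x(u,v)\le 1\quad\forall u\in U,\tag{2}$$

$$x(u,v)\le y(v)\quad\forall (u,v)\in A,\qquad x\in\{0,1\}^A,\quad y\in\{0,1\}^V.\tag{3}$$

Requiring equality in (2) gives the classical problem UFLP. The extra equation $\sum_v y(v)=p$ turns these two problems into the *p-median problems* pMP′ and pMP. We write $n$ for the number of nodes and $W\ge1$ for a bound on the absolute values of the weights.

A *fork* is a tree formed by a location and three paths of two arcs leaving it. Baïou, Barahona, and Correa [2] proved that the extra equation preserves the integrality of the polytope of UFLP′, for all $p$, exactly when $G$ has no fork. For these graphs they solved all four problems in polynomial time by matching techniques. Their polyhedral theorem is sharp. Here we ask how far its algorithmic consequence extends: *which graphs can be excluded in place of the fork?*

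To *subdivide* an arc $(u,v)$ is to replace it by a path $u,v',u',v$ through a new location $v'$ and a new customer $u'$. We say that $G$ *contains* $H$ if some graph obtained from $H$ by zero or more subdivisions is a subgraph of $G$, with customers mapped to customers and locations to locations. A class is *closed* if every graph contained in a member is also a member. The graphs with no fork form a closed class.

The answer involves two other closed classes.

- A *cover graph* is a planar graph in which customers have degree at most two and locations have degree at most three.
- A *rim graph* is a graph of maximum degree at most three that can be drawn without crossings in a disc, with all locations of degree three on the boundary circle.

The fork belongs to both. Our main result, Theorem 18, says that UFLP and UFLP′ are polynomial on every closed class that omits a rim graph and a cover graph. On every other closed class, none of the four problems is polynomial unless FPT = W[1]. Thus, assuming FPT ≠ W[1], a graph can replace the fork for UFLP′ if and only if it is both a rim graph and a cover graph. Examples are the trees of maximum degree three and the subdivided ladders, provided their nodes of degree three are locations.

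Cover graphs encode vertex cover, so they are an expected obstruction. Rim graphs are less obvious, since away from the boundary an instance on a rim graph is a planar matching problem. We show that this matching problem can simulate a signed electrical network, and that such a network lets numbers cross.

On the tractable classes we solve pMP and pMP′ by a randomized algorithm whose running time is polynomial in $n$ and $W$. It also allows capacities. The deterministic algorithm of [2] seems hard to extend: once each leg of the excluded fork is lengthened by one arc, pMP includes the exact matching problem.

Graphs of bounded treewidth can be treated by dynamic programming, and graphs with no odd cycle (one with an odd number of locations) by linear programming [1]. Hardness results under forbidden subgraphs appear in [3]. The strongest related result that we know is due to Chudnovsky and Rzążewski [6]. They solve the weighted stable set problem in polynomial time when a subdivided claw and a biclique are excluded as induced subgraphs. Through the reduction in [2, section 2.3], this solves UFLP′ when $G$ has no fork with legs of a given length. Our tractable classes include these graphs and the graphs of bounded treewidth, and they may have arbitrarily long forks and unbounded treewidth at once. The use of FPT ≠ W[1] to classify polynomial cases follows Grohe [12]. Grids with marked nodes on the outer face occur as obstructions in [15] and [13].

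Section 2 collects definitions and a theorem on rooted grids. In section 3 we decompose the graphs that exclude a rim graph and a cover graph. Section 4 gives the algorithms. Section 5 proves the lower bound for rim graphs and completes the classification.

## 2. Preliminaries.

**2.1. Definitions and notation.** Directions are ignored when we speak of paths and connectivity. The degree of a node $v$ is $d(v)$. For a node set $D$, let $N(D)$ be the set of nodes outside $D$ with a neighbor in $D$, and let $N[D]=D\cup N(D)$. The *type* of a node is customer or location.

A *plain subdivision* of a graph replaces its edges by paths of any positive length, without regard to types. Let $H^+$ be obtained from $H$ by subdividing every arc once.

LEMMA 1. *Let $H$ have maximum degree at most three and no isolated node. Suppose that a subgraph of $G$ is a plain subdivision of $H^+$ in which every node of degree three has the same type as in $H$. Then $G$ contains $H$.*

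*Proof.* The graph $H$ is made of components that are cycles and of *threads*. A thread is a path whose inner nodes have degree two and whose ends, possibly equal, have degree one or three. Each of these parts is represented in $G$ by a cycle or path at least three times as long. For a cycle, or a thread with both ends of degree three, the two lengths have the same parity because $G$ is bipartite. For a thread with an end of degree one, we shorten the path at its free ends until it is a copy of the thread with the correct types. ∎

**2.2. Two reductions.**

*Remark 2.* Adding $1+\sum|c|+\sum|f|$ to all arc weights reduces UFLP to UFLP′ and pMP to pMP′; cf. [2, section 5.3]. Trying all values of $p$ reduces UFLP to pMP. The graph does not change. So we need algorithms only for the prize-collecting problems, and lower bounds only for UFLP.

*Remark 3.* A set $J\subseteq V$ is an *exact cover* if every customer has exactly one neighbor in $J$. Given integer costs $\gamma(v)$, put $c=0$ and $f(v)=-\gamma(v)-(1+\sum|\gamma|)\,d(v)$. The open locations of a solution of UFLP have degree sum at least $|U|$, with equality exactly when they form an exact cover. Hence UFLP finds a cheapest exact cover if there is one. In the same way pMP finds an exact cover of size $p$ if there is one.

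**2.3. Small sets and rooted grids.** A *separation* is a pair $(P,Q)$ of node sets that cover the graph, with no arc between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P\cap Q|$. A set $S$ of $3\theta$ nodes is *inseparable* if every separation of order less than $\theta$ has a side with fewer than $\theta$ nodes of $S$. Such a set remains inseparable in every supergraph. Given $S$, a node set $D$ is *small* if

$$|N(D)|<\theta\quad\text{and}\quad|N[D]\cap S|<\theta.$$

LEMMA 4. *If $D$ and $D'$ are small, $E\subseteq D\cup D'$, and $|N(E)|<\theta$, then $E$ is small.*

*Proof.* The set $N[E]$ and the complement of $E$ form a separation of order less than $\theta$. The second side has more than $\theta$ nodes of $S$, so the first has fewer than $\theta$. ∎

The separations of order less than $\theta$ with $|P\cap S|<\theta$ form a tangle in the sense of [18], since three such sets $P$ cannot cover $S$. We state a theorem of Marx, Seymour, and Wollan for this tangle.

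THEOREM 5 (see [15, statement 1.2]). *For $1\le m\le g$ there is $\theta_0$ with the following property. Let $S$ be an inseparable set of $3\theta$ nodes in a graph, with $\theta\ge\theta_0$. Let $Z$ be a set of $m$ nodes such that no separation $(P,Q)$ of order less than $m$ has $Z\subseteq P$ and $|P\cap S|<\theta$. Then the graph has a $g\times g$ grid minor in which the branch set of $(i,1)$ contains a node of $Z$, for $i=1,\dots,m$.*

COROLLARY 6. *For all $m$ and $h$ there is $\theta_0$ such that, under the same hypotheses, $Z$ has an ordering $z_1,\dots,z_m$ with the following property. Let $\Omega$ be any graph with at most $h$ nodes and maximum degree at most three, drawn without crossings in a disc. Let $\omega_1,\dots,\omega_m$ be nodes of degree at most one that lie on the boundary in this order. Then some subgraph is a plain subdivision of $\Omega$ in which $z_i$ represents $\omega_i$ for all $i$.*

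*Proof.* Draw $\Omega$ in a square with the nodes $\omega_i$ on the left side, and trace the drawing on a fine grid. With $m$ extra columns we can lead $\omega_i$ to position $(i,1)$ by disjoint paths. There are finitely many choices of $\Omega$, so one size $g$ works for all of them. Apply Theorem 5 with this $g$, and let $z_i$ be the node of $Z$ in the branch set of $(i,1)$.

Now each $\Omega$ is a minor, with $z_i$ in the branch set of $\omega_i$. This branch set can be pruned to a path starting at $z_i$. Every other branch set can be pruned to at most three paths from a common node. ∎

## 3. Decomposition of graphs that exclude a rim graph and a cover graph.

A nonempty node set $C$ is *$b$-bounded* if it is connected and $|N(C)|\le b$. A *split* of $C$ is a pair $(Y,X)$ of disjoint subsets of $C$, not both empty, such that

- $|Y|\le b$ and $X$ consists of customers;
- every component of $G[C]-Y-X$ is $b$-bounded and has at most two neighbors in $X$.

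These components are the *pieces* of the split. The set $X$ may be large; it will be the node set of a matching problem. This section proves the following.

THEOREM 7. *For every rim graph $H_1$ and cover graph $H_2$ there is $b$ with the following property. If $G$ contains neither $H_1$ nor $H_2$, then every $b$-bounded set has a split, and one can be found in time $n^{O(b)}$.*

The proof is in subsection 3.3. In the two subsections before it, $S$ is an inseparable set of $3\theta$ nodes. For $L\subseteq V$ and a node set $D$, put

$$\partial D=N(D)\cup(L\setminus D),\qquad \kappa_L(D)=|N(D)\setminus L|+3\,|L\setminus D|.$$

Thus $\kappa_L(D)$ counts the nodes of $\partial D$, those in $L$ three times. The function $\kappa_L$ is submodular, because it differs from $|N[D]\setminus L|$ by a modular function. We call $L$ *free* if $\kappa_L(D)\ge3|L|$ for every small set $D$.

**3.1. The case of a large free set.**

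LEMMA 8. *For every rim graph $H_1$ and cover graph $H_2$ there are $k$ and $\theta_0$ such that, if $\theta\ge\theta_0$ and there is a free set of $k$ locations, then $G$ contains $H_1$ or $H_2$.*

*Proof.* By enlarging the two graphs, we may assume that they have no isolated node and that $H_1$ has $r\ge1$ locations of degree three.

Extend $H_2^+$ to a plane triangulation with at least one more node, and replace each node by a cycle to make the graph cubic. The result $\Gamma$ is planar and 3-connected. Let $o$ be a node on the cycle of an added node. Then $\Gamma-o$ has $H_2^+$ as a minor. Since degrees are at most three, it also has a plain subdivision of $H_2^+$.

Let $\Omega_1$ be obtained from $H_1^+$ by replacing each customer of degree three with a copy of $\Gamma-o$. The three arcs of the customer are attached to the three neighbors of $o$. Let $\Omega_0$ be obtained from $\Omega_1$ by breaking each of the $r$ locations of degree three into three leaves. Then $\Omega_0$ can be drawn in a disc with these leaves on the boundary, in $r$ consecutive triples.

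By Ramsey's theorem there is $k$ such that, among any $k$ disjoint triples of points on a line, some $3r$ triples have the same order pattern in every pair. Take $\theta_0\ge3k$ from Corollary 6, with $m=3k$ and with $h$ equal to $3k$ plus the number of nodes of $\Omega_0$.

*Step 1. Applying Corollary 6.* Let $L$ be free with $|L|=k$. Form $G^*$ by adding, for each $v\in L$, two locations with the same neighbors as $v$. These two nodes and $v$ are the *copies* of $v$. Let $Z$ be the set of all $3k$ copies.

Suppose that a separation $(P,Q)$ of $G^*$ of order less than $3k$ has $Z\subseteq P$ and $|P\cap S|<\theta$. Let $D$ consist of the nodes of $G$ that lie in $P\setminus Q$ or have a copy there. In $G$ we have $N[D]\subseteq P$ and $N(D)\setminus L\subseteq(P\cap Q)\setminus Z$. All copies of the nodes of $L\setminus D$ lie in $P\cap Q$. Hence $\kappa_L(D)<3k$ and $D$ is small, a contradiction.

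So Corollary 6 applies to $G^*$ and orders $Z$. We regard $Z$ as a set of points on the boundary line of a half-plane, and write $v^1<v^2<v^3$ for the copies of $v$.

*Step 2. Making the order regular.* By the choice of $k$, there are $v_1,\dots,v_{3r}\in L$ with $v_1^1<\dots<v_{3r}^1$ and the following property. For $i\ne j$, whether $v_i^\alpha<v_j^\beta$ depends only on $\alpha$, $\beta$, and whether $i<j$. In particular, each of the three sequences $(v_i^\alpha)_i$ is monotone.

Let $\alpha<\beta$. Suppose first that the comparison does not depend on whether $i<j$. Then sequence $\alpha$ lies entirely before sequence $\beta$, since the other outcome gives $v_1^\alpha<v_1^\beta<v_2^\alpha<v_2^\beta<v_1^\alpha$.

Otherwise $v_2^\beta$ lies between $v_1^\alpha$ and $v_3^\alpha$, the two sequences run in the same direction, and their union is sorted by the index $i$. We then call them *interleaved*. Two sequences interleaved with the third are interleaved with each other. Indeed, the second term of the third sequence separates their first terms from their third terms, so neither lies entirely before the other.

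The line can therefore be cut into at most three intervals. Each sequence lies within one interval, and the chosen points in each interval are sorted by index, in one direction or the other. Let $I$ be the interval of sequence 1.

*Step 3. Bringing three legs together.* For $s=1,\dots,r$ let $i=3s-1$. At most two copies of $v_i$ lie outside $I$. Join each of them by an edge to a chosen point next to it, in such a way that $v_{i-1}$ and $v_{i+1}$ are each used at most once. This is possible: a copy that is alone in its interval lies between copies of $v_{i-1}$ and $v_{i+1}$, and so does a consecutive pair of copies.

The *exits* of $s$ are the copies of $v_i$ in $I$, together with $v_j^1$ for each $j\in\{i-1,i+1\}$ that was used. There are three exits. They lie in $I$ and precede the exits of $s+1$. Identify the $3r$ exits, in order, with the boundary leaves of $\Omega_0$, and leave the unused points of $Z$ isolated. This gives a graph $\Omega$ drawn without crossings.

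Take the plain subdivision of $\Omega$ in $G^*$ given by Corollary 6. Delete the isolated points and merge the copies of each location. Each $v_{3s-1}$ gets degree three, and each used $v_j$ gets degree two. We obtain a plain subdivision of $\Omega_1$ in $G$.

*Step 4. The types.* If all nodes of some copy of $\Gamma-o$ are represented by locations, then $G$ contains $H_2$ by Lemma 1. Otherwise choose in each copy a node represented by a customer. In $\Gamma$ this node has three internally disjoint paths to $o$; keep only these paths. What remains is a plain subdivision of $H_1^+$ whose nodes of degree three have the correct types. By Lemma 1, $G$ contains $H_1$. ∎

**3.2. The case of no large free set.** The next proof adapts the branching used for important separators [14].

LEMMA 9. *Let $\theta\ge27k^3+3$, and suppose that no set of $k$ locations is free. Then there is a node set $Y$ with $|Y|\le27k^3$ such that every location outside $Y$ lies in a small set $D$ with $|N(D)\setminus Y|\le2$.*

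*Proof.* Start with $L=\emptyset$ and add locations while $L$ stays free. This stops with $|L|<k$. Put $\kappa=\kappa_L$ and $\mu=3|L|+2<3k$. Let $\mathcal D$ be the family of small sets with $\kappa\le\mu$. Every small set has $\kappa\ge\mu-2$, and the empty set attains this value. By Lemma 4, the union and the intersection of two members of $\mathcal D$ are small, since each has at most $2\mu$ neighbors.

Suppose that some member of $\mathcal D$ contains a set $R$. Among these members consider those with the least $\kappa$, and let $\langle R\rangle$ be an inclusionwise maximal one. If $R\subseteq D\in\mathcal D$, then $\kappa(D\cap\langle R\rangle)\ge\kappa(\langle R\rangle)$. Submodularity gives

$$\kappa(D\cup\langle R\rangle)\le\kappa(D).\tag{4}$$

Hence every maximal member of $\mathcal D$ that contains $R$ contains $\langle R\rangle$. Also, every member with $\kappa=\mu-2$ lies in $\langle\emptyset\rangle$.

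Let $\mathcal E_0=\{\langle\emptyset\rangle\}$. Let $\mathcal E_{i+1}$ consist of the sets $\langle E\cup\{z\}\rangle$, where defined, for $E\in\mathcal E_i$ and $z\in\partial E$. By the maximality of $E$, each step increases $\kappa$. So $\mathcal E_3$ is empty. Let $Y$ be the union of $L$ and the sets $\partial E$ for $E\in\mathcal E_0\cup\mathcal E_1\cup\mathcal E_2$. Then

$$|Y|\le|L|+\mu(1+\mu+\mu^2)\le(\mu+1)^3\le27k^3.$$

Let $v\notin Y$ be a location. Since $L\cup\{v\}$ is not free, some small set $D$ has $\kappa_{L\cup\{v\}}(D)\le\mu$. If $v\in D$, then $D\in\mathcal D$. If $v\notin D$, then adding $v$ to $L$ raises $\kappa(D)$ by two when $v\in N(D)$ and by three otherwise. Thus $v\in N(D)$ and $\kappa(D)=\mu-2$. It follows that $v\in N[\langle\emptyset\rangle]$, and so $v\in\langle\emptyset\rangle$ because $v\notin Y$.

In both cases $v$ lies in a maximal member $D'$ of $\mathcal D$. Choose $E\in\mathcal E_i$ with $E\subseteq D'$ and $i$ as large as possible; this can be done because $\langle\emptyset\rangle\subseteq D'$. No $z\in\partial E$ lies in $D'$, for then $\langle E\cup\{z\}\rangle\subseteq D'$. Hence $\partial E\subseteq\partial D'$, and

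$$|N(D')\setminus Y|\le\kappa(D')-\kappa(E)\le2.\qquad∎$$

Let $|Y|\le\theta-3$. A *pocket* is a connected small set, disjoint from $Y$, with at most two neighbors outside $Y$. Let $X(Y)$ be the set of nodes outside $Y$ that lie in no pocket.

LEMMA 10. *Every component of $G-Y-X(Y)$ is a pocket. If $Y$ is as in Lemma 9, then $X(Y)$ consists of customers.*

*Proof.* For the first statement we take neighbors in $G-Y$. It is enough to show that no neighbor $z$ of a maximal pocket $D$ lies in a pocket $D'$. Suppose that one does. Then $D\cup D'$ is connected and is not a pocket, so by Lemma 4 it has at least three neighbors. They lie in $(N(D)\setminus\{z\})\cup(N(D')\setminus D)$. This forces $N(D)=\{z,z'\}$ with $z'\notin N[D']$, and $N(D')\cap D=\emptyset$. Now the connected set $D\cup\{z,z'\}$ meets $D'$ and avoids $N(D')$. So it lies in $D'$, contrary to $z'\notin D'$.

For the second statement, let $v\notin Y$ be a location and let $D$ be given by Lemma 9. By Lemma 4, the component of $G[D\setminus Y]$ that contains $v$ is a pocket. ∎

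**3.3. The proof of Theorem 7.** Take $k$ and $\theta_0$ from Lemma 8. Put $\theta=\max\{\theta_0,27k^3+3\}$ and $b=3\theta$. Let $C$ be $b$-bounded and let $S=N(C)$.

*Case 1.* $|S|<b$. Let $Y$ consist of any one node of $C$, and let $X=\emptyset$.

*Case 2.* $|S|=b$ and $S$ is not inseparable. Take a separation $(P,Q)$ of order less than $\theta$ with at least $\theta$ nodes of $S$ on each side. Let $Y=C\cap P\cap Q$ and $X=\emptyset$. A piece $K$ lies in $P\setminus Q$, say. Then $N(K)\subseteq(P\cap Q)\cup(S\setminus Q)$, so $|N(K)|<b$.

*Case 3.* $|S|=b$ and $S$ is inseparable. By Lemmas 8–10 there is a set $Y'$ of at most $27k^3$ nodes with $X(Y')\subseteq U$. Let $Y=C\cap Y'$ and $X=C\cap X(Y')$. A piece $K$ lies in a component $D$ of $G-Y'-X(Y')$, which is a pocket. So $K$ has at most two neighbors in $X$. Also $N(K)\subseteq N(D)\cup(N[D]\cap S)$, so $|N(K)|<2\theta$.

In Cases 2 and 3 no piece equals $C$, since $|N(C)|=b$. Hence $Y\cup X\ne\emptyset$.

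The separation in Case 2 is found by trying every set $P\cap Q$ and every distribution of $S$ between the sides. The set $Y'$ in Case 3 is found by trying all sets of at most $27k^3$ nodes. For each candidate, the pockets are the small components left by deleting $Y'$ and at most two more nodes. This takes time $n^{O(b)}$. ∎

## 4. The algorithms.

In subsections 4.1 and 4.2 we fix a rim graph $H_1$ and a cover graph $H_2$, and $G$ contains neither. We split each component of $G$ by Theorem 7, then split the pieces, and so on. Each split removes a node and its pieces are disjoint, so at most $n$ sets arise. We process them from the smallest to the largest.

Both algorithms use the following graph. Let $X_1,\dots,X_q$ be subsets of $X$ of size at most two. The *triangle graph* has node set $X\cup\{m_1,\dots,m_q\}$. For each $u\in X_i$ it has an edge $e(i,\{u\})$ from $m_i$ to $u$. If $|X_i|=2$, it also has an edge $e(i,X_i)$ between the two nodes of $X_i$. Any two edges with the same index $i$ meet. So its matchings correspond bijectively to the families of pairwise disjoint sets $Q_i\subseteq X_i$, where $Q_i=\emptyset$ if no edge of index $i$ is used. Similar replacements of pieces with two attachments appear in [4], [2], and [6].

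**4.1. Solving the problems UFLP′ and UFLP.**

THEOREM 11. *On graphs that contain neither $H_1$ nor $H_2$, the problems UFLP′ and UFLP can be solved in polynomial time.*

*Proof.* Let $C$ be one of the sets above and let $T\subseteq N(C)$. Let $\varphi(C,T)$ be the optimum of UFLP′ on the nodes $C\cup T$, using only arcs with an end in $C$, when the locations in $T$ are open and have weight zero. The optimum for $G$ is the sum of $\varphi(C,\emptyset)$ over its components.

Let $(Y,X)$ be the split of $C$, with pieces $K_1,\dots,K_q$, and put $X_i=N(K_i)\cap X$. We compute $\varphi(C,T)$ as follows.

*Step 1.* Choose the open locations in $Y$. Let $J$ consist of these and the locations in $T$. For each customer in $T\cup Y$, leave it unassigned, or assign it along an allowed arc to $J$, or give it to one adjacent piece. Let $\sigma_0$ be the weight of the chosen locations and arcs.

*Step 2.* Let $T_i$ consist of $J\cap N(K_i)$ and the customers given to $K_i$. For $u\in X$, let $\sigma(u)$ be the largest of $0$ and the weights of the arcs from $u$ to $J$.

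*Step 3.* Give the edge $e(i,Q)$ of the triangle graph the weight

$$\varphi(K_i,T_i\cup Q)-\varphi(K_i,T_i)-\sum_{u\in Q}\sigma(u).$$

Compute the maximum weight $\nu$ of a matching [9].

*Step 4.* Return the maximum, over all choices in Step 1, of

$$\sigma_0+\sum_i\varphi(K_i,T_i)+\sum_{u\in X}\sigma(u)+\nu.\tag{5}$$

A matching gives the customers of $Q_i$ to $K_i$, and lets every other $u\in X$ collect $\sigma(u)$. No customer is used twice, so (5) is the value of a feasible solution.

Conversely, every allowed arc has an end in exactly one piece, or has both ends in $T\cup Y\cup X$. So an optimal solution determines a choice in Step 1, together with the sets $Q_i$ of customers of $X$ served in $K_i$. Its value is at most (5) for that choice.

There are at most $2^b$ sets $T$ and $n^{O(b)}$ choices in Step 1. Storing the maximizers yields an optimal solution. Remark 2 covers UFLP. ∎

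**4.2. Solving the problems pMP′ and pMP.** The Lagrangian method of [2] depends on the intersection property, which fails as soon as there is a fork. We use instead the Pfaffian method for exact problems; cf. [5].

Suppose that each set $X_i$ comes with a list of *options* $(Q,a)$, where $Q\subseteq X_i$ and $a\in\{-R,\dots,R\}^d$. Suppose also that each list has an option with $Q=\emptyset$. A *selection* takes one option from each list, with pairwise disjoint sets $Q$. Its *sum* is the sum of its vectors $a$.

LEMMA 12. *For fixed $d$, the set of sums of selections can be computed with error probability at most $\delta$, in time polynomial in the input size, $R$, and $\log(1/\delta)$.*

*Proof.* Give each option its own indeterminate $\rho$, and let $t=(t_1,\dots,t_d)$. Let $P_{i,Q}$ be the sum of $\rho\,t^a$ over the options $(Q,a)$ of list $i$ with the given $Q$. Label the edge $e(i,Q)$ of the triangle graph with $P_{i,Q}/P_{i,\emptyset}$.

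Double the number of nodes by adding new nodes adjacent to all other nodes, and label each new edge with its own indeterminate $\rho$. Every matching of the triangle graph now extends to a perfect matching. Form the skew-symmetric matrix of the labels, adding the labels of parallel edges. Let $\Phi$ be its Pfaffian multiplied by $\prod_iP_{i,\emptyset}$.

A matching uses at most one edge of each index, so the denominators cancel. The terms of $\Phi$ correspond to the selections together with their extensions to perfect matchings. Different terms have different monomials in the $\rho$. Hence the coefficient of $t^a$ is a nonzero polynomial in the $\rho$ exactly when $a$ is the sum of a selection.

There are at most $(2qR+1)^d$ coefficients, each of polynomial degree. Replace the $\rho$ by random positive integers with polynomially many bits. By [19], all nonzero coefficients stay nonzero with probability at least $1-\delta$. We find the coefficients by interpolation from the values of $\Phi$ on $\{1,\dots,2qR+1\}^d$. At these points every $P_{i,\emptyset}$ is positive, so each value is obtained from the Pfaffian of a rational matrix. ∎

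THEOREM 13. *On graphs that contain neither $H_1$ nor $H_2$, the problems pMP′ and pMP can be solved with error probability at most $2^{-n}$, in time polynomial in $n$ and $W$. This remains true if each location has a capacity that bounds its number of customers.*

*Proof.* A *partial solution* on $C$ opens some locations of $C$ and chooses some arcs with an end in $C$, subject to the constraints at the nodes of $C$. The *load* of a node is its number of chosen arcs. The *signature* of a partial solution lists the loads on $N(C)$, the number of open locations, and the total weight. We compute the set of signatures of each $C$. It always includes the zero vector.

Let $(Y,X)$ be the split of $C$ and put $Z=N(C)\cup Y$. Make one list for each piece, from its signatures with load at most one at each node of $X$. Make one more list for each arc that has an end in $C$ and both ends in $Z\cup X$; its options are to take the arc or not. In every option, $Q$ is the set of nodes of $X$ with load one. The vector $a$ records the loads on $Z$, the number of open locations, and the weight. Thus $d\le2b+2$ and $R=O(n^2W)$.

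Apply Lemma 12 with $\delta=2^{-n}/n$. For each sum and each choice of open locations in $Y$, check the constraints at the nodes of $Y$, which depend only on their loads. If they hold, add the number and weight of these locations, and drop the loads on $Y$. This gives exactly the signatures of $C$.

For a component of $G$, a signature is a number of locations and a weight. We combine the components by dynamic programming and read off the best weight for $p$ locations. To recover a solution, we fix the options one list at a time and call Lemma 12 on the remaining lists, dividing $\delta$ by the polynomial number of calls. Remark 2 covers pMP. ∎

**4.3. The relation to exact matching.** Given a graph with some red edges and an integer $\ell$, the *exact matching problem* [17] asks for a perfect matching with exactly $\ell$ red edges. We know of no deterministic polynomial algorithm for general graphs; see [8] and [11] for recent progress. Let $F_3$ be the tree formed by a location and three paths of three arcs leaving it. It is both a rim graph and a cover graph.

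THEOREM 14. *Exact matching reduces in polynomial time to pMP with $W\le3$ on graphs that do not contain $F_3$.*

*Proof.* Let the given graph have $2s$ nodes and $r$ red edges. Make each node a customer, and each edge $e$ a location $v_e$ adjacent to its ends. For each red edge $e$, add a customer adjacent to $v_e$ and to a new location $v'_e$. Every location of degree three has a leg that ends after two arcs, so $F_3$ is not contained.

An exact cover consists of the locations $v_e$ of a perfect matching, together with $v'_e$ for every red edge outside the matching. Apply Remark 3 with $\gamma=0$ and $p=s+r-\ell$. ∎

## 5. The lower bound for rim graphs and the classification.

The hypothesis FPT ≠ W[1] says that no algorithm decides whether a graph with $N$ nodes has a clique of size $k$ in time $g(k)N^{O(1)}$, with $g$ computable; see [7]. We prove the following in subsection 5.3.

THEOREM 15. *The $k$-clique problem on a graph with $N$ nodes reduces to UFLP on a rim graph. The running time of the reduction and the resulting $n$ and $W$ are at most $g(k)N^{O(1)}$, for a computable function $g$.*

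**5.1. Plane systems of equations.** A *literal* is $y$ or $1-y$, where $y$ is a 0–1 variable. In a *plane system*, each equation sets a sum of literals on distinct variables equal to an integer. The incidence graph of variables and equations is drawn without crossings in a disc. Each variable occurs in at most three equations, and those that occur in three lie on the boundary.

LEMMA 16. *Minimizing an integer linear function over a feasible plane system reduces in polynomial time to UFLP on a rim graph. The weights grow by at most a polynomial factor.*

*Proof.* We make three replacements. Each is done in a small part of the drawing and keeps the system plane, and each new variable occurs twice.

First, replace an equation $\ell_1+\dots+\ell_d=r$ by an array of $d$ vertical and $r$ horizontal lines, with a variable on each segment. The top segments carry $\ell_1,\dots,\ell_d$, in their order around the equation. Equations with one literal fix the bottom and leftmost segments to 0 and the rightmost segments to 1. At each point where two lines meet we require

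$$\text{top}+\text{left}+(1-\text{bottom})+(1-\text{right})=2.$$

These conservation laws imply the original equation. Conversely, if $r$ literals equal 1, send a unit from the $s$th of them down to row $s$ and then to the right. These routes share no segment.

Second, consider each new equation $\ell_1+\ell_2+\ell_3+\ell_4=2$, with its literals in cyclic order. Replace it by

$$\begin{aligned}\ell_1+e_4+e_1&=1,&(1-\ell_2)+e_1+e_2&=1,\\ \ell_3+e_2+e_3&=1,&(1-\ell_4)+e_3+e_4&=1.\end{aligned}$$

The alternating sum of these equations is the original one. Its six solutions $1010$, $0101$, $1100$, $0110$, $0011$, $1001$ extend by setting to 1 the variables in $\emptyset$, $\{e_1,e_3\}$, $\{e_2\}$, $\{e_1\}$, $\{e_4\}$, $\{e_3\}$, respectively.

Third, replace each occurrence of a literal $1-y$ by a new variable $y'$, and add the equation $y+y'=1$.

Now every equation sets a sum of at most three variables equal to 1. Take the equations as customers and the variables as locations. This is a rim graph whose exact covers are the solutions, and Remark 3 applies. ∎

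**5.2. Making a quadratic form planar.** The *graph* of a symmetric matrix $M$ joins $i\ne j$ when $M_{ij}\ne0$. We call $M$ *dominant* if $M_{ii}>\sum_{j\ne i}|M_{ij}|$ for all $i$. The next proof runs the star–mesh transformation of electrical networks backward, with signs. Its two steps resemble the subdivision and crossing gadgets that Oliveira and Terhal [16] use for quantum spin systems.

LEMMA 17. *Given a rational positive semidefinite $m\times m$ matrix $\Pi$, one can compute a rational $\varepsilon>0$ and a rational symmetric dominant matrix $M$ such that*

- *the graph of $M$ is drawn without crossings in a disc, with $1,\dots,m$ on the boundary;*
- *the leading $m\times m$ block of $M^{-1}$ is $I+\varepsilon\Pi$.*

*Proof.* Start with $M=(I+\varepsilon\Pi)^{-1}$, which tends to $I$ as $\varepsilon\to0$. Draw the complete graph on $1,\dots,m$ by chords, no three through one interior point. We repeatedly replace $M$ by

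$$M'=\begin{pmatrix}M+ww^T&w\\ w^T&1\end{pmatrix}.$$

By the Schur complement formula, the leading block of $M'^{-1}$ is $M^{-1}$.

To *cancel* an edge $ij$, choose rational $w_i,w_j$ with $w_iw_j=-M_{ij}$ and $|w_i|,|w_j|\le2\sqrt{|M_{ij}|}$. If the other entries of $w$ are zero, the effect is to insert the new node into the edge $ij$. Do this until every crossing is between two edges $ij$ and $i'j'$ whose four ends lie on a small circle of their own around it.

For each crossing, take $w$ supported on these four nodes and cancel both edges. The new node is adjacent to the four nodes, and the only other new edges are $ii'$, $i'j$, $jj'$, and $j'i$. So the crossing is replaced by a wheel.

The final drawing has no crossing, and the number of steps does not depend on $\varepsilon$. If $M\to I$ as $\varepsilon\to0$, then $w\to0$ and $M'\to I$. Hence the final matrix is dominant for all small $\varepsilon$. We try $\varepsilon=1/2,1/4,\dots$ until it is. ∎

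**5.3. The proof of Theorem 15.** Let the given graph have nodes $1,\dots,N$ and at least one edge. We use the standard encoding of cliques by a Sidon set. Put $\tau(s)=s+(2N+1)s^2$. The number $\tau(s)+\tau(s')$ determines $s+s'$ and $s^2+s'^2$, and hence the unordered pair $s,s'$.

For $1\le i\le k$ take a variable $a_i$ ranging over the numbers $\tau(s)$. For $i<j$ take a variable $a_{ij}$ ranging over the numbers $\tau(s)+\tau(s')$ where $ss'$ is an edge. There is a clique of size $k$ if and only if the form

$$a^T\Pi a=\sum_{i<j}(a_{ij}-a_i-a_j)^2$$

can vanish. Rename the variables $a_1,\dots,a_m$, with ranges $D_1,\dots,D_m\subseteq\{1,\dots,8N^3\}$.

Take $\varepsilon$ and $M$ from Lemma 17. With $\mathbf e_i$ the unit vectors and $s_{ij}$ the sign of $M_{ij}$,

$$M=\sum_{i<j}|M_{ij}|(\mathbf e_i+s_{ij}\mathbf e_j)(\mathbf e_i+s_{ij}\mathbf e_j)^T+\sum_i\Big(M_{ii}-\sum_{j\ne i}|M_{ij}|\Big)\mathbf e_i\mathbf e_i^T.$$

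Thus $M=B\Lambda B^T$, where $\Lambda$ is diagonal with positive entries $\lambda_e$, and $B$ has one column for each edge and each node of the graph of $M$. Choose a positive integer $\Delta$ such that $\Delta\Lambda B^TM^{-1}$ is integral. *The data $\varepsilon$, $M$, $B$, $\Lambda$, and $\Delta$ depend only on $k$.*

Call a vector $\beta$ *admissible* if $\beta_i=\Delta a_i$ with $a_i\in D_i$ for $i\le m$, and $\beta_i=0$ for $i>m$. For such a vector, $z^*=\Lambda B^TM^{-1}\beta$ is integral and $Bz^*=\beta$. Choose an integer $R=g_0(k)N^3$ that bounds the absolute values of all entries of all these vectors $\beta$ and $z^*$. Consider the problem

$$\min\ \sum_e\frac{z_e^2}{\lambda_e}-\sum_{i=1}^m\beta_i^2\tag{6}$$

$$Bz=\beta,\qquad\beta\text{ admissible},\qquad z_e\in\{-R,\dots,R\}\quad\forall e.\tag{7}$$

If $Bz=\beta$, then $B(z-z^*)=0$, and therefore

$$z^T\Lambda^{-1}z=\beta^TM^{-1}\beta+(z-z^*)^T\Lambda^{-1}(z-z^*).$$

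By Lemma 17, $\beta^TM^{-1}\beta=\sum_i\beta_i^2+\varepsilon\Delta^2a^T\Pi a$. So the optimum of (6)–(7) is $\varepsilon\Delta^2\min a^T\Pi a$. It is zero exactly when there is a clique of size $k$.

It remains to write (6)–(7) as a plane system. Put $z_e=-R+\sum_{j=1}^{2R}w_{ej}$, where the 0–1 variable $w_{ej}$ has cost

$$\frac{(j-R)^2-(j-1-R)^2}{\lambda_e}.$$

These costs increase with $j$, so the cheapest representation of $z_e$ costs $(z_e^2-R^2)/\lambda_e$.

For $i\le m$ put $\beta_i=\sum_{j=1}^Ry_{ij}$, and impose

$$(1-y_{ij})+y_{i,j+1}+h_{ij}=1,\qquad j=0,\dots,R,\tag{8}$$

with the constants $y_{i0}=1$ and $y_{i,R+1}=0$. Here $h_{ij}$ is a 0–1 variable of cost $-j^2$ if $j\in\Delta D_i$, and is the constant 0 otherwise. Equations (8) say that $y_{ij}$ drops from 1 to 0 exactly once, just after $j=\beta_i$, and that $h_{ij}=1$ only for this $j$. Hence they enforce $\beta_i\in\Delta D_i$ at cost $-\beta_i^2$.

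Each row of $Bz=\beta$ becomes an equation in literals once every term $-y$ is written as $(1-y)-1$. Place row $i$ at node $i$ of the drawing of $M$. If $e$ is an edge, place the variables $w_{ej}$ on parallel copies of it. If $e$ is a node, attach them to it as leaves.

For $i\le m$, move node $i$ slightly inside the disc and place $y_{i1},\dots,y_{iR}$ in order on the boundary next to it. Place the equations (8) between and beside these variables, with the $h_{ij}$ as leaves. Only the $y_{ij}$ occur in three equations, so the system is plane.

The system has at most $g_1(k)N^3$ variables. After clearing denominators, its costs are at most $g_2(k)N^6$ in absolute value. Lemma 16 completes the proof. ∎

**5.4. The classification.** We can now state the main result.

THEOREM 18. *Let $\mathcal G$ be a closed class.*

(i) *Suppose that some rim graph and some cover graph are not in $\mathcal G$. Then UFLP and UFLP′ can be solved on $\mathcal G$ in polynomial time. The problems pMP and pMP′ can be solved on $\mathcal G$ by a bounded-error randomized algorithm in time polynomial in $n$ and $W$.*

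(ii) *Otherwise none of the four problems can be solved on $\mathcal G$ in time polynomial in $n$ and $W$, unless FPT = W[1]. None has a bounded-error randomized algorithm with this running time, unless $k$-clique has one that runs in time $g(k)N^{O(1)}$.*

*Proof.* In (i), no member of $\mathcal G$ contains either missing graph, so Theorems 11 and 13 apply.

In (ii), $\mathcal G$ includes all rim graphs or all cover graphs. In the first case use Theorem 15. In the second case use the reduction from vertex cover, as in [2, Theorem 14]: edges are customers, nodes are locations, $c=0$, and $f=-1$. Vertex cover is NP-hard on planar graphs of maximum degree three [10], and these give cover graphs. Remark 2 extends both lower bounds to the other three problems. ∎

COROLLARY 19. *Assume FPT ≠ W[1], and let $H$ be a graph of customers and locations. Then UFLP′ is polynomial on the graphs that do not contain $H$ if and only if $H$ is both a rim graph and a cover graph. The same holds for UFLP.*

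*Proof.* The graphs that do not contain $H$ form a closed class. Since the rim graphs also form a closed class, one of them contains $H$ exactly when $H$ is a rim graph. The same holds for cover graphs. ∎

## 6. Final remarks.

For closed classes, and assuming FPT ≠ W[1], the matching reduction of [2] and dynamic programming over small separators together account for every polynomial case of facility location. The degree of our polynomial depends on the excluded graphs, and we have not tried to make it small.

Three questions remain open. First, Theorem 15 does not show that UFLP is NP-hard on rim graphs, because $\Delta$ need not be polynomial in $k$. Second, we have not classified the p-median problems for weights written in binary. By Theorem 14, a deterministic polynomial algorithm for all the classes in Theorem 18(i) would solve exact matching. Third, the graphs with no odd cycle [1] do not form a closed class, since subdividing an arc changes the parity of the cycles through it. A classification under subdivisions that preserve parity would have to include them.
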